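# Approximate Matching and Optimal Transport Between Acyclic Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational algorithms optimize over the result of a join without computing it. For clustering, they do so by extracting a small summary. We consider minimum-cost matching between two joins, where the solution is as large as the joins themselves. Suppose that two fixed acyclic queries have equally many results on a database of $N$ tuples, and that a constant number of numerical attributes place the results in Euclidean space. For all constants $\varepsilon,\delta>0$, we give a randomized data structure that represents a perfect matching of cost at most $1+\varepsilon$ times the optimum and returns the partner of any tuple in $O(N^{1+\delta})$ time. The exponent is independent of the queries; the hidden constant is not explicit. For joins of arbitrary sizes, we obtain a transport plan with the same guarantees, and we estimate the earth mover's distance within a factor $1\pm\varepsilon$ in $N^{1+o(1)}$ time. The bounds hold with high probability on a real RAM. Under the randomized Strong Exponential Time Hypothesis, no query-independent exponent is possible for the exact distance, or for a constant-factor approximation of the $p$-Wasserstein distance with $p>1$.

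## 1 Introduction

A dataset assembled from several tables can be polynomially larger than the tables. Esmailpour and Sintos [12] showed that geometric algorithms can avoid this growth by building a spatial tree lazily, paying roughly one pass over the database for each node they visit. This is effective when few nodes determine the answer, as in clustering with few centers. Many tasks instead compare two datasets tuple by tuple.

- A hospital joins patients, visits and laboratory results, and wants to pair every treated record with a similar control record. A good pairing is a minimum-cost perfect matching between two joins. The same computation is the first step of fair clustering by fairlets [9].

- An analyst runs one feature query on a real database and on a synthetic copy, and wants to know how much the results differ. The earth mover's distance measures the difference, and a transport plan shows where it lies. The interesting case is when the results nearly agree, so the error should be relative.

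In these tasks a small change can propagate through a long chain of reassignments, and the cost may be spread over polynomially many nodes of a spatial tree. We show that a lazily built tree can nevertheless represent a nearly optimal solution, and that any one pair of that solution can be found in almost the time needed to read the database.

### 1.1 Notation and problem definition

**Join queries.** Let $\mathbf D$ be a database with $N$ tuples. A join query is *acyclic* if its relations can be arranged in a tree so that those containing any given attribute are connected. We are given two acyclic queries with nonempty results $P$ (the *red* tuples) and $P'$ (the *blue* tuples). Their sizes can reach $\Theta(N^{\rho^\star})$, where $\rho^\star$ is the larger of the two fractional edge cover numbers.

Each query has $d$ designated real-valued attributes, which give each result a *location* in $\mathbb R^d$. The other attributes are arbitrary. Tuples may share a location, so projections under bag semantics are included.

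We use data complexity: the queries, $d$, $\varepsilon\in(0,1/4)$ and $\delta>0$ are constants. We work on a real RAM with square roots and unit-time uniform and Cauchy samples. The notation $\tilde O$ hides powers of $\log N$. *With high probability* means with probability at least $1-N^{-c}$, for any desired constant $c$. Constants in $O(\varepsilon)$ depend only on $d$.

**Transport.** A *measure* is a finitely supported function $x:\mathbb R^d\to\mathbb R$. We write $x(C)$ for its total on a set $C$, and call $x$ *balanced* if $x(\mathbb R^d)=0$. For balanced $x$, let $\|x\|_E$ be the least cost of moving its positive part onto its negative part, where moving one unit from $p$ to $q$ costs the Euclidean distance $|p-q|$. This is a norm, and by duality
$$\|x\|_E=\max\{\langle f,x\rangle : f:\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz}\}.$$
If $x$ is integral, some optimal plan is a list of pairs, each moving one unit.

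For a set $S$ of tuples, $\mu_S$ counts the tuples at each location. The *earth mover's distance* is
$$W_1=\big\|\mu_P/|P|-\mu_{P'}/|P'|\big\|_E.$$
The distance $W_p$ between the same two distributions uses $p$-th powers of distances and takes the $p$-th root of the optimum. If $|P|=|P'|$, the least total length of a perfect matching is $\|\mu_P-\mu_{P'}\|_E$.

**Definition 1.1 (Relational matching).** Given that $|P|=|P'|$, support an operation $\mathsf{partner}$ on $P\cup P'$ whose answers all agree with one perfect matching of cost at most $(1+\varepsilon)\|\mu_P-\mu_{P'}\|_E$.

### 1.2 Related work

Relational clustering and diversity have been studied in [3, 10, 12, 21]. These algorithms output $k$ points, and their running times grow with $k$. From [12] we take the ideas of expanding a tree on demand and removing tuples implicitly. Definition 1.1 follows the notion of a local computation algorithm [24].

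For explicit point sets in fixed dimension, near-linear approximation schemes are known for matching [26] and for transport [13, 20]. On joins, they require materialization. Quadtree embeddings give sketches with logarithmic approximation [7, 18]. Andoni, Do Ba, Indyk and Woodruff [4], building on [16], obtain an $O(1/\delta)$-approximation from a sketch of size roughly $\Delta^\delta$ on the grid $[\Delta]^2$. Our reference flow uses their decomposition.

Andoni, Nikolov, Onak and Yaroslavtsev [5] obtain a $(1+\varepsilon)$-approximation of the cost by tabulating the cost of each cell as a function of its interface, in the spirit of Arora's portals [6]. They compute these tables bottom-up from all the points. We use similar tables, but estimate them without visiting all descendants. Driemel et al. [11] show that $s$ range counts on $n$ points in $[\Delta]^d$ leave an additive error of $\Omega(n\Delta/s^{1+1/d})$, so range counting alone cannot give our guarantees.

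We also use several known techniques. Products of Cauchy variables appear in [17], and first-order methods on quadtree graphs appear in [20]. Lemma 4.3 is a discrete Lipschitz truncation argument [2]. Our iteration is stochastic mirror-prox [19], simulated locally as in [23]; related recursive sampling is used for optimal stopping in [8]. The stand-ins of Section 6 play the role of mimicking networks [15].

### 1.3 Our results

| Problem | Method | Approximation | Running time |
|---|---|---|---|
| Matching | materialize, then [26] | $1+\varepsilon$ | $\tilde O(N^{\rho^\star})$ before the first answer |
| Matching | Theorem 6.5 | $1+\varepsilon$ | $O(N^{1+\delta})$ per answer |
| $W_1$ | materialize, then [13] | $1+\varepsilon$ | $\tilde O(N^{\rho^\star})$ |
| $W_1$ | Theorem 5.5 | $1\pm\varepsilon$ | $N\cdot2^{O(\log^{4/5}N\,\log\log N)}$ |

*Table 1. Randomized algorithms for fixed acyclic queries and constant $d,\varepsilon,\delta$.*

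- In Section 4 we define a tree of blocks and show that a nearly optimal flow fits within small, locally computable capacities.
- In Section 5 we use the capacities to estimate $W_1$.
- In Section 6 we prove the main result, which turns estimates of values into one consistent perfect matching.
- In Section 7 we treat unequal sizes and cyclic queries, and prove conditional lower bounds.

No bound depends on the spread of the coordinates. The constant in Theorem 6.5 comes from a compactness argument, and we have no explicit bound on it.

## 2 Preliminaries

**Boxes and selections.** Fix an order on every domain. A *box* is a product of intervals, one per attribute. A *selection* is the set of results of an acyclic query that lie in a given union of $O(1)$ disjoint boxes.

**Lemma 2.1 ([1, 28]).** *For a selection $S$, each of the following can be computed in $\tilde O(N)$ time:*

1. *the sum $\sum_p\mu_S(p)\prod_{j=1}^d\varphi_j(p_j)$, for given functions $\varphi_j$ on the coordinate values;*
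2. *the lexicographic rank of a given tuple in $S$, and the tuple of a given rank.*

Part 1 is the weighted Yannakakis algorithm, run on each box. Part 2 follows by counting and binary search, because the tuples before or after a given tuple are described by $O(1)$ disjoint boxes.

**Relational measures.** A *relational measure* is a balanced measure $\alpha\mu_S-\alpha'\mu_{S'}+\beta$. Here $S,S'$ are selections, $\beta$ is an explicit measure on $O(1)$ points, and $\alpha,\alpha'$ and the masses of $\beta$ are integers of magnitude $N^{O(1)}$. Such a measure uses $O(N)$ known values on each axis, and Lemma 2.1(1) applies to it by linearity. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Let $y$ arise from a relational measure by restricting it to a box and merging prescribed groups of values on each axis. In $\tilde O(N)$ time we can compute a number that, with high probability, lies between $\|y\|_1$ and $O(\log^dN)\|y\|_1$.*

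**Lemma 2.3.** *Given a relational measure $x$, in $\tilde O(N)$ time we can find monotone maps, one per axis, that send all locations into $\{0,\dots,\Delta-1\}^d$, where $N\le\Delta\le N^{O(1)}$. With high probability, they preserve $\|x\|_E$ within a factor $1\pm\varepsilon$ after a known rescaling. If $x=\mu_P-\mu_{P'}$, then also every $(1+\varepsilon)$-approximate matching for the new locations is $(1+4\varepsilon)$-approximate for the old ones.*

**Electrical projections.** For a function $f$ on the vertices of a graph and an oriented edge $e=(u,v)$, write $\nabla f_e=f(u)-f(v)$. We use $\|\cdot\|$ for Euclidean and spectral norms, and $|\Pi|$ for the entrywise absolute value of a matrix.

**Lemma 2.4 (Schild, Rao and Srivastava [25, Theorem 1.5]).** *Consider a graph with at most $M\ge2$ edges and arbitrary weights $r_e>0$. If $\Pi$ is the orthogonal projection onto the space of all vectors $(r_e\nabla f_e)_e$, then $\||\Pi|\|=O(\log^2M)$.*

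Parallel edges are allowed. Indeed, splitting each edge into two halves of equal resistance replaces $I-\Pi$ by its tensor product with the $2\times2$ matrix of entries $1/2$. This changes $\||\Pi|\|$ by at most 2.

Finally, minimum-cost flow is solvable in strongly polynomial time, with an integral optimum when supplies and capacities are integral [22].

## 3 Overview

**Previous methods.** A quadtree on our grid has $H=\Theta(\log N)$ levels. Grouping them into $h$ bands and solving each piece separately gives a flow whose cost can be estimated by sampling, but it loses a factor $O(h)$ [4, 16]. The methods of [5, 20] remove the loss by coordinating the pieces, and they read every point to do so.

**Our approach.** We start from the $O(h)$-approximate flow. We limit the cost carried by each edge to a constant multiple of what this flow spends in the cell below it. A nearly optimal flow respects these limits, and they sum to only $O(Hh)$ times the optimum.

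In the Euclidean norm weighted by these limits, a first-order method needs $O(h\sqrt{Hh})$ rounds. For $H=h^5$, this is $O(\log^{4/5}N)$. Each round applies electrical projections. By Lemma 2.4, it suffices to sample $\log^{O(1)}N$ entries of each row. One coordinate of the last round therefore depends on only $N^{o(1)}$ earlier coordinates.

This gives the value, but the iterates are fractional and do not conserve flow. To obtain a matching, we work top-down. At each node we estimate how the cost of each subcube responds when tuples are taken out of it. We replace the subcube by a constant-size instance with nearly the same response, and solve one small integral flow problem. Its solution specifies which tuples to match across subcubes. What remains in each subcube is a pair of selections of equal size, so we can recurse.

## 4 Block tree

In Sections 4 and 5, $x\ne0$ is a relational measure on the grid of Lemma 2.3, and $\mathsf{OPT}=\|x\|_E$. Let $h$ be the least integer with $2^{h^5}\ge4\Delta$, and set
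$$B=h^4,\qquad H=h^5,\qquad s=\lceil\log_2(h/\varepsilon)\rceil.$$
We assume that $N$ is large enough that $s<B$. The proofs for this section are in Appendix B.

### 4.1 Construction

**Cells.** Translate $x$ by $(\frac12,\dots,\frac12)$ plus a uniformly random vector in $\{0,\dots,2^{H-2}-1\}^d$. For $0\le i<H$, a *cell of level $i$* is a dyadic cube of side $2^i$ inside the root cell $[0,2^{H-1})^d$. In distances and in arguments of Lipschitz functions, a cube stands for its center. The support of $x$ thus consists of level-0 cells. As before, $x(v)$ is the total mass inside $v$.

**Blocks.** For $0\le j<h$, *band $j$* consists of levels $jB,\dots,(j+1)B-1$. A *block* of band $j$ is a dyadic cube $Q$ of side $2^{(j+1)B+s}$ that meets the root cell. Let $V_Q$ be the set of cells of band $j$ inside $Q$. Those at the lowest and highest levels are its *bottom* and *top* cells. The blocks form a tree under inclusion, and each has $2^{O(B)}$ cells and children.

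**Edges.** The graph $G$ has the cells as vertices and two kinds of edges.

- A *tree edge* goes from each non-root cell to its parent. It is a *link* if its endpoints lie in different bands.
- A *cross edge* joins two level-$i$ cells of the same $V_Q$ whenever their distance is at most $5\sqrt d\,2^i/\varepsilon$. It is oriented lexicographically.

The length $\ell_e$ is the distance between the endpoints. A tree edge leaving level $i$ has length $\sqrt d\,2^{i-1}$. An edge is *owned* by its tail, and by the block whose set $V_Q$ contains the tail. Each cell owns $O(1)$ edges.

A *flow for $x$* is a real vector $F$ on the edges whose net outflow is $x(v)$ at each level-0 cell $v$ and zero at other cells. It satisfies $\langle\nabla f,F\rangle=\langle f,x\rangle$ for all $f$. Its cost is $\mathrm{cost}(F)=\sum_e\ell_e|F_e|$.

**Lemma 4.1.** *There is a metric $\mathsf d$ on the cells with the following properties.*

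1. *Any cells $u,v$ are joined by a path of length at most $\mathsf d(u,v)$ on which every cell contains $u$ or $v$.*
2. *Every edge $e=(u,v)$ has $\mathsf d(u,v)\le4\ell_e$.*
3. *For points $p,q$ of the support, $\mathbb E\,\mathsf d(p,q)\le(1+O(\varepsilon))|p-q|$.*

### 4.2 A reference flow and its capacities

We define a flow $g$ for $x$. On the link leaving a cell $v$, it equals $x(v)$. On the edges within $V_Q$, it is a minimum-cost flow with supply $x(v)$ at each bottom cell $v$ and supply $-x(v)$ at each top cell $v$. Such a flow exists because we can use the tree edges. Ties are broken by a fixed rule.

**Lemma 4.2.** $\mathbb E\,\mathrm{cost}(g)=O(h)\,\mathsf{OPT}$.

Let $m(v)$ be the cost of $g$ on the edges with at least one endpoint contained in $v$, including $v$ itself. Put $m_e=m(v)$ if $v$ owns $e$. Every cell is contained in at most $H$ cells, so
$$\ell_e|g_e|\le m_e,\qquad \sum_em_e=O(H)\,\mathrm{cost}(g).\tag{1}$$

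**Lemma 4.3.** *Let $\lambda=22/\varepsilon$. With probability at least $0.95$ over the shift, $\mathrm{cost}(g)=O(h)\mathsf{OPT}$ and there is a flow $F^*$ for $x$ with*
$$\mathrm{cost}(F^*)\le(1+O(\varepsilon))\mathsf{OPT},\qquad \ell_e|F^*_e|\le\lambda m_e\quad\text{for all }e.$$

### 4.3 The block tree in the relational setting

Let $c(Q)$ be the cost of $g$ on the edges owned by $Q$. Let $w(Q)$ be the sum of $c$ over $Q$ and its descendants. Then $m(v)\le w(Q)$ for all $v\in V_Q$.

**Lemma 4.4.** *Given a block $Q$, in $2^{O(B)}N$ time we can compute $g$ on the edges owned by $Q$, an estimate $\hat w(Q)$, and estimates $\hat m(v)$ for $v\in V_Q$. With high probability, $w\le\hat w\le2w$ and $m\le\hat m\le2m$ throughout the tree.*

Every random quantity is generated when first needed and then stored. In the analysis we may therefore regard all of them as generated in advance.

## 5 Earth mover's distance

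We condition on the events of Lemmas 4.3 and 4.4. The proofs for this section are in Appendix C.

### 5.1 An objective with local terms

Set $a_e=\sqrt{\hat m_e/h^3}$ and discard the edges with $a_e=0$. Both $g$ and $F^*$ vanish on them. Represent an edge vector $F$ by $\xi_e=\ell_eF_e/a_e$, so that its cost is $\sum_ea_e|\xi_e|$. Let $\gamma$ and $\xi^*$ represent $g$ and $F^*$. From (1) and Lemma 4.3,
$$\|a\|^2=O(h^3)\mathsf{OPT},\qquad \|\xi^*\|^2\le\lambda h^3\mathrm{cost}(F^*),\qquad |\xi^*_e|,|\gamma_e|\le\lambda h^3a_e.\tag{2}$$

For a block $Q$, form a graph $G_Q$ from the edges with an endpoint in $V_Q$. For each neighboring block $Q'$ in the block tree, merge the endpoints in $V_{Q'}$ into one vertex. Let $\Pi_Q$ be the projection of Lemma 2.4 for $G_Q$, with weights $a_e/\ell_e$. We apply it to a vector by first restricting the vector to $G_Q$. With $\kappa=2^{s+1}=O(h)$, define
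$$\Phi(\xi)=\sum_ea_e|\xi_e|+\kappa\sum_Q\sum_{e\in G_Q}a_e\,\big|(\Pi_Q(\xi-\gamma))_e\big|.$$
The second term charges for violations of flow conservation.

**Lemma 5.1.** *We have $\Phi(\xi)\ge\mathsf{OPT}$ for all $\xi$, and $\Phi(\xi^*)=\mathrm{cost}(F^*)$.*

Write $\Phi(\xi)=\sum_i\bar a_i|(A\xi-b)_i|$. Here $A$ stacks the identity and the matrices $\kappa\Pi_Q$, the vector $b$ stacks zero and the vectors $\kappa\Pi_Q\gamma$, and $\bar a_i=a_e$ for the edge $e$ of row $i$. Each edge lies in at most two graphs $G_Q$. Hence $\|A\|\le L:=2\kappa$ and $\|\bar a\|^2\le3\|a\|^2$. Define
$$\mathcal M(\xi,y)=(A^\top y,\ b-A\xi),\qquad Z=\{(\xi,y):|\xi_e|\le\lambda h^3a_e,\ |y_i|\le\bar a_i\}.$$
The map $\mathcal M$ is $L$-Lipschitz, and every $z\in Z$ has $\|z\|^2\le h^{O(1)}\mathsf{OPT}$.

**Lemma 5.2.** *For any integer $J$ polynomial in $h$, there is a random affine map $\tilde{\mathcal M}$ in which each output coordinate depends on at most $2J+1$ input coordinates, and*
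$$\mathbb E\|\tilde{\mathcal M}z-\mathcal Mz\|^2=O(\kappa^2B^4/J)\,\|z\|^2\quad\text{for every }z.$$
*Any row of it can be generated in $2^{O(B)}N$ time.*

### 5.2 Estimating the minimum

**Algorithm.** Let $\mathrm{clip}$ be the projection onto $Z$, which acts on each coordinate separately. Starting from $z_0=0$, define for $0\le t<T$
$$z'_t=\mathrm{clip}\Big(z_t-\frac{\tilde{\mathcal M}_tz_t}{2L}\Big),\qquad z_{t+1}=\mathrm{clip}\Big(z_t-\frac{\tilde{\mathcal M}'_tz'_t}{2L}\Big),$$
using $2T$ independent maps from Lemma 5.2. Let $(\bar\xi,\bar y)$ be the average of the $z'_t$. These vectors are never written down. We estimate $\Phi(\bar\xi)$ by sampling its terms, and compute the coordinates they require by recursion on $t$.

**Analysis.** The first lemma bounds the error of the iteration, and the second bounds the cost of evaluating it.

**Lemma 5.3.** *For suitable $T=O(h^4)$ and $J=h^{O(1)}$, we have $\Phi(\bar\xi)\le\Phi(\xi^*)+\varepsilon\mathsf{OPT}$ with probability at least $0.95$.*

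**Lemma 5.4.** *In $2^{O(h^4\log h)}N$ time we can estimate $\Phi(\bar\xi)$ within $\varepsilon\mathsf{OPT}$, with probability at least $0.95$.*

Together with Lemmas 4.3 and 5.1, these give an estimate in $(1\pm O(\varepsilon))\mathsf{OPT}$ with probability at least $0.8$. We take the median of $O(\log N)$ runs and rescale $\varepsilon$. The case $x=0$ is detected by Lemma 2.2. For $W_1$, we use $x=|P'|\mu_P-|P|\mu_{P'}$.

**Theorem 5.5.** *Given a relational measure $x$ and a constant $\varepsilon>0$, we can estimate $\|x\|_E$ within a factor $1\pm\varepsilon$, with high probability, in time $N\cdot2^{O(\log^{4/5}N\,\log\log N)}$. In particular, this holds for the earth mover's distance between the results of two fixed acyclic queries.*

## 6 Matching

Assume that $|P|=|P'|$, and apply Lemma 2.3. The proofs of the lemmas below are in Appendix D.

### 6.1 Splitting a subproblem

We build a new tree. A node consists of a half-open cube and two selections $S\subseteq P$ and $S'\subseteq P'$ of equal size, located in that cube. The root is $(P,P')$ with the cube $[0,\Delta)^d$. A node whose side is at most 1 is a leaf. All its tuples share one location, and we match them by rank.

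Let $\Lambda=\lceil N^{\delta'}\rceil$ for a small constant $\delta'>0$. Let $\eta$ be a constant such that $1/\eta\ge5\sqrt d$ is an integer. At an internal node of side $\Lambda R$, a uniformly shifted grid of side $R$ gives at most $(\Lambda+1)^d$ *subcubes* $C_i$. Divide each into $\eta^{-d}$ equal cubes, called *ports*, of diameter $\tau=\sqrt d\,\eta R$. Write $x=\mu_S-\mu_{S'}$, let $x_i$ be its restriction to $C_i$, and put $\mathsf{opt}=\|x\|_E$.

An *export vector* assigns an integer $t_v$ to each port so that
$$-\mu_{S'}(v)\le t_v\le\mu_S(v),\qquad \sum_{v\subseteq C_i}t_v=x(C_i)\quad\text{for all }i.$$
We regard $t$ as a measure on the port centers, with restrictions $t_i$ to the subcubes. Define
$$\Psi(t)=\|t\|_E+\tau\|t\|_1+\sum_i\|x_i-t_i\|_E.$$

To *commit* $t$, remove from each port $v$ its first $t_v$ red tuples if $t_v>0$, or its first $-t_v$ blue tuples if $t_v<0$. Match the removed tuples according to an integral optimal plan for $t$, assigning consecutive ranks to each pair of ports in the plan. The tuples left in $C_i$ form a child.

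**Lemma 6.1.** *Each child consists of two selections of equal size. The cost of the committed pairs plus the optimal costs of the children is at most $\Psi(t)$.*

Choose an export vector $t^0$ with $\|t_i^0\|_1=|x(C_i)|$, by exporting only the surplus color from each subcube. Let
$$\omega_i=\|x_i-t_i^0\|_E+R\|t_i^0\|_1.$$

**Lemma 6.2.** *With probability at least $1/2$ over the grid, $\min_t\Psi(t)\le(1+8d\eta)\mathsf{opt}$ and $\sum_i\omega_i\le9d\,\mathsf{opt}$.*

### 6.2 Replacing a subcube by a stand-in

We need an integral near-minimizer of $\Psi$, but can evaluate its terms only approximately. An arbitrary approximation of these terms need not define a flow problem, so it may lose integrality. We avoid this by approximating each subcube with another transport instance.

**Lemma 6.3.** *Let $x$ be a relational measure in a subcube of side $R$, and let $\omega\ge\|x\|_E$ be given, with $\omega/R\le N^{O(1)}$. With high probability, using $O(1)$ calls to Theorem 5.5 and $\tilde O(1)$ further time, we can find a balanced integral measure $y$ on $O(1)$ points such that*
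$$\big|\,\|x-t\|_E-\|y-t\|_E\,\big|\le5\eta\omega$$
*for every balanced integral $t$ on the port centers with $\|t\|_1\le5\omega/(\eta R)$.*

We call $y$ a *stand-in* for $x$.

### 6.3 The data structure

**Algorithm.** To expand a node, perform the following steps for $O(\log N)$ independent grids.

- **Compute stand-ins.** Use Theorem 5.5 to find $\hat\omega_i\in[\omega_i,2\omega_i]$. Apply Lemma 6.3 to $x_i-t_i^0$ and $\hat\omega_i$, and add $t_i^0$ to the result. Call the sum $y_i$.

- **Solve the small instance.** Let $\tilde\Psi$ be $\Psi$ with each $x_i$ replaced by $y_i$. Find an export vector $\tilde t$ that minimizes $\tilde\Psi$.

- **Record a score.** The score of the grid is $\tilde\Psi(\tilde t)+5\eta\sum_i\hat\omega_i$.

Keep the grid of least score, and commit its vector $\tilde t$.

The second step is a minimum-cost flow problem. Take an outer complete graph on all port centers. For each $i$, take a separate complete graph on the support of $y_i$ and the port centers of $C_i$, with supplies $y_i$. These graphs have Euclidean costs and no capacities. Join the inner and outer copies of each port $v$ at cost $\tau$, with capacity $\mu_S(v)$ outward and $\mu_{S'}(v)$ inward. The net flows on these edges in an integral optimum give $\tilde t$.

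To answer $\mathsf{partner}(p)$, start at the root and expand any node not yet stored. At an internal node, compute the rank of $p$ among the tuples of its color in its port. If $p$ was removed, the stored plan gives the port and rank of its partner, and Lemma 2.1 retrieves it. Otherwise continue in the child containing $p$. At a leaf, return the tuple of the other color with the same rank.

**Analysis.** Each expansion loses only a small factor.

**Lemma 6.4.** *With high probability, the committed vector satisfies $\Psi(\tilde t)\le(1+188d\eta)\mathsf{opt}$.*

The tree has depth $k=\lceil\log\Delta/\log\Lambda\rceil=O(1)$ and $N^{O(1)}$ nodes. Hence all selections have $O(1)$ boxes, and Lemma 6.4 holds at all nodes simultaneously. By Lemma 6.1 and induction, the full tree defines a perfect matching within a factor $(1+188d\eta)^k$ of optimal. This is at most $1+\varepsilon$ for a small enough constant $\eta$. Expanding nodes on demand reveals parts of this one matching, whatever the order of the calls.

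One call expands at most $k$ nodes. Each expansion takes $\Lambda^dN^{1+o(1)}+\tilde O(\Lambda^{O(d)})$ time, which is $O(N^{1+\delta})$ for small enough $\delta'$. Rescaling $\varepsilon$ to account for Lemma 2.3 gives the main result.

**Theorem 6.5.** *Fix two acyclic join queries with $d$ designated numerical attributes, and constants $\varepsilon,\delta>0$. Given a database of size $N$ on which the queries have equally many results, we can initialize a data structure in $\tilde O(N)$ time such that the following holds with high probability. There is a perfect matching between the results, of cost at most $1+\varepsilon$ times the optimum, for which every call to $\mathsf{partner}$ returns the matched tuple in $O(N^{1+\delta})$ time.*

## 7 Extensions

**Unequal sizes.** Give each red tuple $|P'|$ copies and each blue tuple $|P|$ copies. The copy number is an extra attribute that need not be stored. A box restricts it to an interval, and the sums in Lemma 2.1 are multiplied by the number of integers in that interval. Theorem 6.5 then matches the copies. This defines a transport plan with exactly uniform marginals and cost at most $(1+\varepsilon)W_1$. To sample the destination of a given tuple, call $\mathsf{partner}$ on a random copy.

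**Cyclic queries.** Materializing the bags of a decomposition converts a query of fractional hypertree width $\mathsf{fhw}$ into an acyclic query on $O(N^{\mathsf{fhw}})$ tuples, in $\tilde O(N^{\mathsf{fhw}})$ time [1, 14]. All our upper bounds therefore extend with $N^{\mathsf{fhw}}$ in place of $N$, using the larger width of the two queries.

**Limits.** Both the approximation and the choice $p=1$ are needed. Let both queries have the form
$$R_1(Z,Y,X_1)\Join\dots\Join R_k(Z,Y,X_k),$$
with locations $(X_1,\dots,X_k,Y)$. We prove the following in Appendix E.

**Theorem 7.1.** *Assume the randomized Strong Exponential Time Hypothesis, and fix $k\ge2$ and $\delta>0$. For these queries, even when $|P|=|P'|$:*

1. *$W_1$ cannot be computed exactly in $O(N^{k-\delta})$ time;*
2. *for fixed $p>1$ with $k>p/(p-1)$, $W_p$ cannot be approximated within any constant factor in $O(N^{k(1-1/p)-\delta})$ time.*

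## 8 Future work

Our results are asymptotic, and an explicit bound on the size of stand-ins would be a first step toward an implementation. We also do not know whether a batch of partner calls can share most of its passes over the database. Finally, our oracles rely on multiplicities, so matching between projections under set semantics remains open.

## A Missing proofs from Section 2

**Proof of Lemma 2.2.** Give each merged value on each axis an independent standard Cauchy variable $\varphi_j(\cdot)$. Lemma 2.1 computes $Y=\sum_py(p)\prod_j\varphi_j(p_j)$. If $y=0$, then $Y=0$.

Otherwise, sum out the axes one at a time. One step turns an array $y$ into an array $y'$. By 1-stability, each entry of $y'$ is the $\ell_1$ norm of a fiber of $y$ times a standard Cauchy variable. Thus $\|y'\|_1/\|y\|_1$ is a convex combination of $N^{O(1)}$ absolute Cauchy variables, which may be dependent.

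Let $\theta=1/(10d)$. Each variable is below $\theta/2$ with probability at most $\theta/2$. By Markov's inequality, with probability at least $1-\theta$ such variables carry at most half the weight, and the ratio is at least $\theta/4$.

With probability at least $1-\theta/2$, all the variables are below a threshold $N^{O(1)}$. Truncated there, each has mean $O(\log N)$. So the ratio is $O(\log N)$ with probability at least $1-\theta$.

All $d$ steps satisfy both bounds with probability at least $0.8$. Return a constant multiple of the median of $O(\log N)$ independent copies of $|Y|$. ∎

**Proof of Lemma 2.3.** A *gap* is the difference between consecutive values on an axis. Let $x_r$ be obtained by closing all gaps of length at most $r$. Lemma 2.2 tests whether $x_r=0$. If $x_0=0$, replace values by their ranks, which preserves the zero-cost matchings.

Otherwise, find by binary search the least gap length $r$ with $x_r=0$. Some pair in an integral optimal plan has length at least $r$, since otherwise a smaller threshold would merge every pair. Conversely, each merged class is balanced and has diameter $O(Nr)$. Hence $r\le\|x\|_E\le\Gamma$ for a known $\Gamma=N^{O(1)}r$.

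Shorten every gap longer than $3\Gamma$ to $3\Gamma$. An integral plan or matching of cost below $3\Gamma$, before or after this change, crosses no such gap. Its cost is therefore unchanged, and so is the optimum.

Now round to a grid of spacing $r/N^{O(1)}$, fine enough that the cost of any plan or matching changes by at most $\varepsilon r$. This is possible because the total mass, even before cancellation, is $N^{O(1)}$. Translate and rescale to get integer coordinates.

Before rounding, a $(1+\varepsilon)$-approximate matching of the rounded instance costs at most
$$(1+\varepsilon)(\|x\|_E+\varepsilon r)+\varepsilon r\le(1+4\varepsilon)\|x\|_E<3\Gamma.$$
It has the same cost in the original instance. ∎

## B Missing proofs from Section 4

We use two properties of the shift. Points $p,q$ lie in different dyadic cubes of side $2^i$ with probability at most $\|p-q\|_1/2^i$. Also, the expected $\ell_1$ distance between the centers of those cubes is at most $\|p-q\|_1$. For $i\le H-2$, both hold because the shift is uniform modulo $2^i$. For larger $i$, the cubes coincide.

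**Proof of Lemma 4.1.** A *layer* is the set of cells of one level in one $V_Q$. The parents of the cells of a layer lie in a single layer, so the layers form a tree. Give length $2^i$ to the edge above each level-$i$ layer. Let $U(u,v)$ be the tree distance between the layers of $u$ and $v$, and set
$$\mathsf d(u,v)=(1+\varepsilon)|u-v|+\sqrt d\,U(u,v).$$

(1) Let $i_0$ be the level of the lowest common ancestor of the two layers. Let $i\ge i_0$ be the first level at which the ancestors of $u,v$ are within distance $5\sqrt d\,2^i/\varepsilon$. These ancestors are equal or joined by a cross edge. Go up from $u$, across, and down to $v$.

If the tree edges on this path have total length $V$, the path has length at most $|u-v|+2V$. If $i=i_0$, then $2V=\sqrt d\,U(u,v)$. Otherwise the distance test failed at level $i-1$, so
$$|u-v|\ge(5\sqrt d/\varepsilon-\sqrt d)2^{i-1}\ge2\sqrt d\,2^i/\varepsilon\ge2V/\varepsilon.$$
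In both cases the length is at most $\mathsf d(u,v)$.

(2) A cross edge has $U=0$, and a tree edge has $\sqrt d\,U=2\ell_e$.

(3) The value $U(p,q)$ is at most the sum of $2\cdot2^{(j+1)B}$ over the bands $j$ whose blocks separate $p$ from $q$. Therefore $\mathbb E\,U(p,q)\le2h2^{-s}\|p-q\|_1\le2\varepsilon\sqrt d\,|p-q|$. ∎

**Proof of Lemma 4.2.** Before the shift, fix an optimal list $\mathcal P$ of unit pairs for $x$. Consider a band whose top cells have side $R$, and a pair $(p,q)\in\mathcal P$.

If $p,q$ share a top cell, send one unit between their bottom cells along an axis-parallel staircase of cross edges inside that top cell. The cost is the $\ell_1$ distance between the bottom cells.

Otherwise, send one unit up the tree from the bottom cell of $p$, and one unit down to the bottom cell of $q$, including the links above the band. This costs $O(R)$ and happens with probability at most $\|p-q\|_1/R$.

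The expected cost for the pair is $O(|p-q|)$. Summed over $\mathcal P$, these routes have exactly the link values and block supplies that define $g$ in this band. Since $g$ is optimal within each block, its expected cost is $O(\mathsf{OPT})$ per band. ∎

**Proof of Lemma 4.3.** Let $D=\sum_{(p,q)\in\mathcal P}\mathsf d(p,q)$. Then $D-\mathsf{OPT}$ is nonnegative and has mean $O(\varepsilon)\mathsf{OPT}$. By Markov's inequality, with probability at least $0.95$ we have both $D\le(1+O(\varepsilon))\mathsf{OPT}$ and $\mathrm{cost}(g)=O(h)\mathsf{OPT}$. It remains to find a flow within the capacities of cost at most $(1+\varepsilon)D$.

By linear programming duality, the least cost of such a flow, or $+\infty$ if none exists, equals
$$\sup_f\Big(\langle f,x\rangle-\lambda\sum_em_e\max(\sigma_e-1,0)\Big),\qquad \sigma_e=|\nabla f_e|/\ell_e,$$
where $f$ ranges over functions on the cells.

Fix $f$. Call $e$ *steep* if $\sigma_e>1+\varepsilon$. For such an edge, $\sigma_e-1\ge\varepsilon\sigma_e/2$. The subtracted term is therefore at least $11\sum_{e\text{ steep}}m_e\sigma_e$.

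Call a cell *covered* if it is contained in the owner of a steep edge. Ancestors of uncovered cells are uncovered, and every steep edge has a covered endpoint. By Lemma 4.1(1), $f$ is $(1+\varepsilon)$-Lipschitz for $\mathsf d$ on the uncovered cells. Extend it from those cells to a $(1+\varepsilon)$-Lipschitz function $\tilde f$ on all cells, as is possible in any metric space. Then $\langle\tilde f,x\rangle\le(1+\varepsilon)D$. By Lemma 4.1(2), $|\nabla\tilde f_e|\le8\ell_e$.

We have $\langle f-\tilde f,x\rangle=\sum_eg_e\nabla(f-\tilde f)_e$, and only edges with a covered endpoint contribute. The cost of $g$ on these edges is at most $\sum_{e\text{ steep}}m_e$. Each contributes at most $10\ell_e|g_e|$. A steep edge may contribute an additional $\sigma_e\ell_e|g_e|\le\sigma_em_e$. Hence
$$\langle f-\tilde f,x\rangle\le11\sum_{e\text{ steep}}m_e\sigma_e,$$
and the supremum is at most $(1+\varepsilon)D$. ∎

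**Proof of Lemma 4.4.** Computing $g$ in a block takes $2^{O(B)}$ counts and one minimum-cost flow computation of size $2^{O(B)}$. Powers of $\log N$ are absorbed by $2^{O(B)}$.

*Estimating $w$.* For a block $Q$ of band at least $j$, let $M_j(Q)=2^{jB}\sum_v|x(v)|$, summed over the level-$jB$ cells inside $Q$. If $Q'$ has band $j$, then
$$M_j(Q')/4\le c(Q')\le\sqrt d\,2^BM_j(Q').\tag{3}$$
The upper bound follows by using only tree edges. For the lower bound, the edges within $V_{Q'}$ at a bottom cell $v$ carry at least $|x(v)|$ in total. Each has length at least $2^{jB}/2$ and is counted at most twice.

Lemma 2.2 estimates $M_j$ within a factor $K=O(\log^dN)$. Choose a band $j$ uniformly among those at or below $Q$. Descend from $Q$ to band $j$, choosing each child in proportion to its stored estimate of $M_j$. If all estimates vanish, the sample is zero. Otherwise we reach a block $Q'$ with a known probability $\pi(Q')$. By telescoping and (3), every $Q'$ with $c(Q')>0$ has
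$$\pi(Q')\ge\frac{M_j(Q')}{hK^hM_j(Q)}\ge\frac{c(Q')}{2^{O(B)}w(Q)}.$$
The sample $c(Q')/\pi(Q')$ thus has mean $w(Q)$ and is at most $2^{O(B)}w(Q)$. By a Chernoff bound, a rescaled average of $2^{O(B)}$ samples gives $\hat w(Q)$ with high probability.

*Estimating $m$.* Let $v\in V_Q$. Since $s<B$, every grandchild $Q''$ of $Q$ is contained in $v$ or disjoint from it. The edges counted by $w(Q'')$ have both endpoints inside $Q''$. So $m(v)$ is the sum of $w(Q'')$ over the grandchildren inside $v$, plus a sum over edges owned by $Q$ and its children. We use $\hat w$ for the first part and compute the second exactly.

There are $2^{O(H)}=N^{O(1)}$ estimates in all, so a union bound completes the proof. ∎

## C Missing proofs from Section 5

**Proof of Lemma 5.1.** The vector $F^*-g$ is a circulation in $G$. The links owned by a block are the only edges leaving the cells of that block and its descendants, so the circulation has zero net flow across them. Its restriction to each $G_Q$ is therefore a circulation. This says that $\xi^*-\gamma$ is orthogonal to the range of $\Pi_Q$. Hence $\Phi(\xi^*)=\mathrm{cost}(F^*)$.

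For the lower bound, take a 1-Lipschitz $f$ on $\mathbb R^d$ with $\langle f,x\rangle=\mathsf{OPT}$. Define $f^Q$ on $G_Q$ to be $f(v)$ at $v\in V_Q$, to be $f(Q')$ at the merged vertex of a child $Q'$, and to be $f(Q)$ at the merged vertex of the parent.

For every edge, $\nabla f_e=\sum_{Q:e\in G_Q}\nabla f^Q_e$. Both endpoints of a link $e$ are within $\kappa\ell_e$ of the center of the block that owns it. Thus $|\nabla f_e^Q|\le\kappa\ell_e$ on all edges of $G_Q$. The vector $k^Q=(a_e\nabla f^Q_e/\ell_e)_e$ lies in the range of $\Pi_Q$ and has $|k_e^Q|\le\kappa a_e$. If $\xi$ represents an arbitrary edge vector $F$, then
$$\mathsf{OPT}=\langle\nabla f,g\rangle=\langle\nabla f,F\rangle+\sum_Q\langle k^Q,\Pi_Q(\gamma-\xi)\rangle\le\Phi(\xi).\qquad∎$$

**Proof of Lemma 5.2.** Fix $\Pi=\Pi_Q$. By Lemma 2.4 we can choose $\Sigma=O(B^2)$ with $\Sigma>\||\Pi|\|$. The vector
$$\psi=(I-|\Pi|/\Sigma)^{-1}\mathbf 1=\sum_{r\ge0}(|\Pi|/\Sigma)^r\mathbf 1$$
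is positive and satisfies $|\Pi|\psi\le\Sigma\psi$.

In each nonzero row $e$, draw $J$ columns independently with probabilities $\pi_{ef}=|\Pi_{ef}|\psi_f/(|\Pi|\psi)_e$. Each draw adds $\Pi_{ef}/(J\pi_{ef})$ to entry $(e,f)$ of a matrix $\tilde\Pi$. This estimate is unbiased. Since $\Pi$ is symmetric,
$$\mathbb E\|(\tilde\Pi-\Pi)v\|^2\le\frac1J\sum_f\frac{v_f^2}{\psi_f}\sum_e|\Pi_{ef}|(|\Pi|\psi)_e\le\frac{\Sigma^2}{J}\|v\|^2.$$

Replace every occurrence of $\Pi_Q$ in $A$ and $A^\top$ by an independent sample, and keep $b$ exact. Each edge lies in at most two graphs $G_Q$, which gives the sparsity and error bounds. A row requires Lemma 4.4 for at most two blocks and their children, followed by linear algebra in dimension $2^{O(B)}$. ∎

**Proof of Lemma 5.3.** If $z^+=\mathrm{clip}(z_t-v)$, then for every $z\in Z$,
$$2\langle v,z^+-z\rangle\le\|z_t-z\|^2-\|z^+-z\|^2-\|z^+-z_t\|^2.\tag{4}$$
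Let $v=\tilde{\mathcal M}_tz_t/(2L)$ and $v'=\tilde{\mathcal M}'_tz'_t/(2L)$. Apply (4) to the first step with comparison point $z_{t+1}$, and to the second with comparison point $z$. Add the inequality
$$2\langle v'-v,z'_t-z_{t+1}\rangle\le\|v'-v\|^2+\|z'_t-z_{t+1}\|^2.$$
The result is
$$2\langle v',z'_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\|v'-v\|^2-\|z'_t-z_t\|^2.$$

Let $\nu_t=\tilde{\mathcal M}_tz_t-\mathcal Mz_t$ and $\nu'_t=\tilde{\mathcal M}'_tz'_t-\mathcal Mz'_t$. Since $\mathcal M$ is $L$-Lipschitz,
$$\|v'-v\|^2\le\tfrac12\|z'_t-z_t\|^2+\|\nu'_t-\nu_t\|^2/(2L^2).$$
It follows that, simultaneously for all $z\in Z$,
$$\langle\mathcal Mz'_t,z'_t-z\rangle\le L\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2\big)+E_t,$$
where $E_t=\|\nu'_t-\nu_t\|^2/(2L)+\mathrm{diam}(Z)\|\nu'_t\|$.

Take $z=(\xi^*,y)$ with $y_i=\bar a_i\,\mathrm{sign}(A\bar\xi-b)_i$. This point lies in $Z$ by (2). The average of the left side over $t$ is
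$$\langle y,A\bar\xi-b\rangle-\langle\bar y,A\xi^*-b\rangle\ge\Phi(\bar\xi)-\Phi(\xi^*).$$
Therefore
$$\Phi(\bar\xi)-\Phi(\xi^*)\le\frac{L(\|\xi^*\|^2+\|\bar a\|^2)}T+\frac1T\sum_tE_t.$$

By (2), the first term is $O(h^4/T)\mathsf{OPT}$. Each sampled map is independent of its argument, so Lemma 5.2 gives $\mathbb E\,E_t\le h^{O(1)}\mathsf{OPT}/\sqrt J$, with an exponent independent of $J$. Choose $T$ and $J$ large enough and apply Markov's inequality. ∎

**Proof of Lemma 5.4.** Let $r=A\bar\xi-b$. By (2), $\|r\|^2\le h^{O(1)}\mathsf{OPT}$. A coordinate of an iterate is computed by a recursion of depth at most $2T$ and branching at most $2J+2$. Each $r_i$ involves $2^{O(B)}$ coordinates of $\bar\xi$. It can therefore be computed in $2^{O(h^4\log h)}N$ time.

To sample a row, choose a band uniformly and descend to it from the root block, choosing children in proportion to $\hat w$. A block $Q$ is reached with probability at least $w(Q)/(h2^h\mathrm{cost}(g))$. Then choose uniformly among the $2^{O(B)}$ rows whose edge is owned by $Q$. If no choice is available at some step, the sample is zero.

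Each of these rows has $\bar a_i^2\le2w(Q)$. So row $i$ is chosen with a known probability $\pi_i\ge\bar a_i^2/(2^{O(B)}\mathsf{OPT})$. The sample $\bar a_i|r_i|/\pi_i$ has mean $\Phi(\bar\xi)$ and second moment
$$\sum_i\bar a_i^2r_i^2/\pi_i\le2^{O(B)}\mathsf{OPT}\,\|r\|^2\le2^{O(B)}\mathsf{OPT}^2.$$
By Chebyshev's inequality, $2^{O(B)}$ samples suffice. ∎

## D Missing proofs from Section 6

**Proof of Lemma 6.1.** The constraints on $t$ ensure that the removed tuples exist and that each remainder is balanced. In each port, the remaining tuples of a color are those of the parent that follow a lexicographic threshold. The number of boxes therefore grows by a constant factor.

Every removed tuple is within $\tau/2$ of its port center. The committed pairs thus cost at most $\|t\|_E+\tau\|t\|_1/2$. By the triangle inequality, the optimum of child $i$ is at most $\|x_i-t_i\|_E+\tau\|t_i\|_1/2$. Summing proves the claim. ∎

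**Proof of Lemma 6.2.** Fix an optimal matching of the node, and let $n$ be the number of its pairs separated by the grid. Since $\mathbb E\,n\le\sqrt d\,\mathsf{opt}/R$, with probability at least $1/2$ we have $nR\le2\sqrt d\,\mathsf{opt}$.

Let $\sigma$ be the red-minus-blue measure of the $2n$ tuples in separated pairs, with restrictions $\sigma_i$. Then $\|\sigma\|_E+\sum_i\|x_i-\sigma_i\|_E\le\mathsf{opt}$. Moving these tuples to their port centers gives an export vector $t$ with $\|t\|_1\le2n$ and $\sum_i\|\sigma_i-t_i\|_E\le n\tau$. Hence
$$\Psi(t)\le\mathsf{opt}+4n\tau\le(1+8d\eta)\mathsf{opt}.$$

If $C_i$ contains $n_i$ of these tuples, then $\|t_i^0\|_1\le n_i$ and $\|\sigma_i-t_i^0\|_E\le\sqrt d\,Rn_i$. Therefore
$$\sum_i\omega_i\le\mathsf{opt}+2n(\sqrt d+1)R\le9d\,\mathsf{opt}.\qquad∎$$

**Proof of Lemma 6.3.** Rescale so that the subcube is the unit cube, dividing $\omega$ by $R$. Call $t$ *admissible* if it satisfies the conditions of the lemma. If $\omega<\eta/5$, only $t=0$ is admissible. In that case, estimate $\|x\|_E$ and return masses $+1$ and $-1$ at the estimated distance. From now on assume $\omega\ge\eta/5$.

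*Test vectors.* Let $\theta=\max\{1,\lfloor\eta^{d+1}\omega/\sqrt d\rfloor\}$. Given an admissible $t$, round all coordinates but the last toward zero to multiples of $\theta$, and set the last to restore balance. If $\theta=1$, nothing changes. Otherwise the change has $E$-norm at most $\eta^{-d}\theta\sqrt d\le\eta\omega$.

The rounded vector has $\ell_1$ norm at most $10\omega/\eta$. Let $\mathcal T$ consist of all balanced vectors of this form and norm. Since $\omega/\theta=O(1)$, we have $|\mathcal T|=O(1)$. For $t\in\mathcal T$, the measure $x-t$ is relational and has norm $O(\omega)$. Theorem 5.5 therefore estimates $\|x-t\|_E$ within $\eta\omega$.

*Search.* Fix an enumeration of the balanced measures $y'$ with rational masses at rational points of the unit cube. Each gives up to two candidates:

- the measure $y'$ itself, if it is integral;
- the measure obtained from $\omega y'$ by rounding down all masses but one and restoring balance with the last.

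Return the first candidate $y$ for which $\|y-t\|_E$ is within $2\eta\omega$ of the estimate for every $t\in\mathcal T$. Its true error on $\mathcal T$ is at most $3\eta\omega$. Both $\|x-t\|_E$ and $\|y-t\|_E$ are 1-Lipschitz in $t$ for the $E$-norm. Its error on all admissible vectors is thus at most $5\eta\omega$.

*Termination.* A candidate with true error at most $\eta\omega$ on $\mathcal T$ is accepted. We show that one occurs in a prefix of the enumeration that depends only on $d$ and $\eta$.

Consider the functions $t\mapsto\|x'-t\|_E$, where $x'$ ranges over balanced measures in the unit cube with $\|x'\|_E\le1$. Take as their domain the compact set of real balanced $t$ on the port centers with $\|t\|_1\le10/\eta$. These functions are uniformly bounded and 1-Lipschitz. By the Arzelà–Ascoli theorem, finitely many of them approximate all the others within $\eta/4$. Perturbing their measures gives a finite list of rational measures $y'$ that achieves error $\eta/2$.

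Let $n_0$ bound the support sizes in this list. Taking $x'=x/\omega$, we get a listed $y'$ for which $\omega y'$ has error at most $\eta\omega/2$ on $\mathcal T$. Rounding adds at most $n_0\sqrt d$. This settles the case $\omega\ge\omega_0:=2n_0\sqrt d/\eta$.

If $\eta/5\le\omega<\omega_0$, all test vectors lie in the fixed finite set of balanced integral $t$ with $\|t\|_1\le10\omega_0/\eta$. Consider the tables $(\|x'-t\|_E)_t$ of all balanced *integral* measures $x'$ in the cube with $\|x'\|_E\le\omega_0$. They form a bounded subset of a finite-dimensional space. So finitely many integral measures, whose points can be perturbed to be rational, approximate all these tables within $\eta^2/5\le\eta\omega$. One of them is an acceptable candidate.

Both lists depend only on $d$ and $\eta$. The search therefore tests $O(1)$ candidates of size $O(1)$. It does not need to know the lists. ∎

**Proof of Lemma 6.4.** We first show that minimizers lie in the range where the stand-ins are accurate. Let $t$ minimize $\Psi$, and replace $t_i$ by $t_i^0$. The result is an export vector. The term $\|t\|_E$ increases by at most $\|x_i-t_i\|_E+\|x_i-t_i^0\|_E$. Since $\Psi$ cannot decrease,
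$$\tau\|t_i\|_1\le2\|x_i-t_i^0\|_E+\tau\|t_i^0\|_1\le2\omega_i.$$
The same argument for $\tilde\Psi$, together with Lemma 6.3 at the zero vector, gives
$$\tau\|\tilde t_i\|_1\le2\omega_i+10\eta\hat\omega_i\le4\hat\omega_i.$$
Thus both $t_i-t_i^0$ and $\tilde t_i-t_i^0$ have $\ell_1$ norm at most $5\hat\omega_i/(\eta R)$.

Put $E=5\eta\sum_i\hat\omega_i$. By Lemma 6.3 and the optimality of $\tilde t$,
$$\Psi(\tilde t)\le\tilde\Psi(\tilde t)+E\le\tilde\Psi(t)+E\le\Psi(t)+2E.$$
For every grid, the score is therefore an upper bound on $\Psi(\tilde t)$. For a grid satisfying Lemma 6.2, it is at most $(1+8d\eta+180d\eta)\mathsf{opt}$. With high probability, at least one of the grids satisfies that lemma. ∎

## E Missing proofs from Section 7

**Proof of Theorem 7.1.** In the $k$-orthogonal vectors problem, we are given $k$ lists of $n$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2n\rceil$. A tuple $a\in[n]^k$ selects one vector from each list. Let $c(a)$ be the number of coordinates in which all selected vectors equal 1. The question is whether $c(a)=0$ for some $a$. The hypothesis rules out time $n^{k-\Omega(1)}$, by the reduction of [27] with the variables split into $k$ groups.

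One value of $(Z,Y)$ contributes any desired product set $I_1\times\dots\times I_k\times\{y\}$ to the join, using $\sum_i|I_i|$ tuples. Distinct values of $Z$ let us take multiset unions of such sets.

*Part 1.* For each $a$, put $c(a)$ red tuples and one blue tuple at $(a,0)$. Put one red tuple and $c(a)$ blue tuples at $(a,1)$. Each color uses $D+1$ product sets, so $N=O(nD)$.

Distinct locations are at distance at least 1, so the optimal matching costs
$$\sum_a|c(a)-1|=\sum_ac(a)-n^k+2\,|\{a:c(a)=0\}|.$$
The sum $\sum_ac(a)$ is computable in $O(nD)$ time. The exact distance therefore decides the instance.

*Part 2.* Let $M$ be a positive integer and $\mathbb L=\frac1M\mathbb Z$. Let $\mathcal G$ be the multiset union of the following sets:

- the two *floors* $(\mathbb L\cap[1,n])^k\times\{0\}$ and $(\mathbb L\cap[1,n])^k\times\{D\}$;
- for every $i\in[k]$, $j\in[D]$ and $y\in\mathbb L\cap[j-1,j]$, the points $(a,y)$ with $a\in[n]^k$ whose $i$-th selected vector is zero in coordinate $j$.

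This takes $N=O(nMD)$ tuples. The red multiset is $\mathcal G$ plus the point $u=(1,\dots,1,0)$. The blue multiset is $\mathcal G$ plus $v=(1,\dots,1,D)$. The quantity $|P|\,W_p^p$ is the least sum of $p$-th powers of lengths over perfect matchings.

Suppose $c(a)=0$. Then $\mathcal G$ contains a simple path from $u$ to $v$ with steps of length $1/M$. It crosses the lower floor to $(a,0)$, rises to $(a,D)$, and crosses the upper floor. Shifting tuples along this path and matching all others in place costs at most $(2kn+D)M^{1-p}$.

Suppose instead that $c(a)>0$ for all $a$. View a perfect matching as a directed multigraph on locations. In-degrees equal out-degrees except at $u$ and $v$, so it contains a walk from $u$ to $v$. Take a part of the walk that goes from the lower floor to the upper floor without meeting either in between.

If all its steps were shorter than 1, its interior points would share one integral $a$. Their heights would also meet every open interval $(j-1,j)$. This forces a zero in every coordinate $j$, so $c(a)=0$, a contradiction. Every matching therefore costs at least 1.

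Taking $M=\lceil(Cn)^{1/(p-1)}\rceil$ for a large constant $C$ separates the two cases by any prescribed constant factor. Then $N=n^{p/(p-1)+o(1)}$, and the excluded running time would solve $k$-orthogonal vectors in $n^{k-\Omega(1)}$ time. ∎
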